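\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A short proof of Jebara's refinement of Bennett's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  A short proof is given of Jebara's tail bound for independent random
  variables with heterogeneous means, variances and ceilings. The
  bound contains a parameter defined through Lambert's $\W$ function,
  and the existing proof relies on a separate theorem to control its
  sign. We observe that the inequality holds for every real value of
  the parameter, so the formula defining it never has to be examined.
  What remains is one line of Taylor's formula followed by Markov's
  inequality.
\end{abstract}

\section{Introduction}

This article concerns the upper tail of an average of independent
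random variables, each with its own variance and its own ceiling. Its
purpose is to prove the main theorem of Jebara \cite{Jeb18} from first
principles in as few steps as possible.

Throughout, $X_1,\ldots,X_n$ are independent real random variables
with means $\mu_i$ and finite variances $\sigma_i^2>0$. Except in
Theorem~\ref{thm:reversed}, they satisfy $X_i\leq M_i$ almost surely,
and we write\footnote{Positive variances are implicit in \cite{Jeb18},
  whose formulas divide by $\sigma_i^2$. They force $s_i>0$, because a
  variable that never exceeds its mean is almost surely constant.}
\[
s_i=M_i-\mu_i,\qquad s=\frac1n\sum_{i=1}^n s_i,\qquad
P(t)=\Pr\left(\frac1n\sum_{i=1}^n (X_i-\mu_i)\geq t\right).
\]
The classical estimate in this setting is due to Bennett \cite{Ben62}.

\begin{thm}[Bennett, 1962]
\label{thm:bennett}
Put $r=\max_i s_i$, $v=\frac1n\sum_{i}\sigma_i^2$ and
$h(x)=(1+x)\ln(1+x)-x$. Every $t\geq0$ satisfies
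\[
P(t)\leq\exp\left(-\frac{nv}{r^2}\,h\left(\frac{tr}{v}\right)\right).
\]
\end{thm}

Only the largest $s_i$ and the average variance enter this bound. The
main theorem of \cite{Jeb18}, numbered 2.2 there, keeps the variables
apart by means of the function
\begin{equation}
\label{eq:B}
B(\lambda)=e^{-\lambda nt}\prod_{i=1}^n
\left(1+\frac{\sigma_i^2}{s_i^2}\left(e^{\lambda s_i}-1-\lambda s_i\right)\right).
\end{equation}
It also uses Lambert's function: for $z>0$, $\W(z)$ is the unique real
solution $w$ of $we^w=z$ \cite{Cor96}.

\begin{thm}[Jebara, 2018]
\label{thm:jebara}
For $t\in(0,s)$, define
\begin{align*}
\lambda_i&=\frac{s}{ts_i}+\frac{s_i}{\sigma_i^2}-\frac1{s_i}
-\frac1{s_i}\W\left(\exp\left(\frac st+\frac{s_i^2}{\sigma_i^2}-1
+\ln\frac{s-t}{t}\right)\right),\\
\lambda^*&=\frac{\sum_{i=1}^n\omega_i\lambda_i}{\sum_{i=1}^n\omega_i},
\qquad\text{where}\quad
\omega_i=\frac{s_i^2}{1-e^{-s_i^2/\sigma_i^2}}.
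\end{align*}
Then $P(t)\leq B(\lambda^*)$.
\end{thm}

Several related refinements are known. Zheng \cite{Zhe18} also
sharpens Bennett's inequality with the help of $\W$. Light
\cite{Lig20} brings in higher moments, and Batzaya, Bayarmagnai and
Tegshjargal \cite{BBT} extend Light's bounds to dependent variables.
Jacquet and Zorgati \cite{JZ22} obtain a tighter bound than
Theorem~\ref{thm:jebara} by numerically optimizing Bennett's two-point
estimate, at the price of a closed form.

The proof in \cite{Jeb18} bounds each moment generating function by
fitting a three-parameter majorant. It then minimizes $n$ auxiliary
functions, bounds their curvatures, and minimizes a quadratic surrogate
to arrive at $\lambda^*$. Jebara points out that every $\lambda\geq0$
gives a valid bound, so these optimizations serve only to find
$\lambda^*$. Without them, the simplest proof we can assemble from the
literature has three steps.
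\begin{enumerate}
\item[(i)] Bound $\E[e^{\lambda(X_i-\mu_i)}]$ for $\lambda\geq0$. The
  estimate is Bennett's. It is usually derived from the monotonicity
  of $(e^x-1-x)/x^2$, as in \cite{Fre75} and
  \cite[Theorem~2.9]{BLM13}. Reading that monotonicity off Taylor's
  integral remainder is also standard; see, for instance,
  \cite[proof of Lemma~28]{Lim26}.
\item[(ii)] Apply Markov's inequality to the exponential of the sum,
  following Bernstein and Chernoff.
\item[(iii)] Verify that $\lambda^*\geq0$, so that (i) and (ii) apply.
  This rests on \cite[Theorem~B.1]{Jeb18}, which shows
  $\lambda_i\geq0$ by a change of variables, the monotonicity of $\W$
  and the identity $\W(xe^x)=x$. One then uses the positivity of the
  weights $\omega_i$.
\end{enumerate}

This article removes step (iii), the only step that goes beyond the
classical argument. Although (i) and (ii) need $\lambda\geq0$, their
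conclusion does not, because $B(\lambda)\geq1$ when $\lambda\leq0$.
This elementary observation is our contribution. Steps (i) and (ii)
are proved in full below, and no novelty is claimed for them.

Section~\ref{sct:proof} contains the entire proof.
Sections~\ref{sct:homogeneous} and~\ref{sct:heterogeneous} compare the
bound with Bennett's in the homogeneous and heterogeneous cases, using
a description of $\lambda_i$ from Appendix~\ref{sct:lambert}. The
proof depends on none of this later material.

\section{Proving the refined inequality}
\label{sct:proof}

When the variables share their parameters, the result reads as follows.

\begin{thm}
\label{thm:homo}
If $s_i=s$ and $\sigma_i=\sigma$ for all $i$, then every $t\geq0$ and
every real $\lambda$ satisfy
\[
P(t)\leq e^{-\lambda nt}
\left(1+\frac{\sigma^2}{s^2}\left(e^{\lambda s}-1-\lambda s\right)\right)^n.
\]
\end{thm}

This is a special case of the general statement.

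\begin{thm}
\label{thm:main}
The inequality $P(t)\leq B(\lambda)$ holds for every $t\geq0$ and
every real $\lambda$. In particular, for $t\in(0,s)$ it holds at the
real number $\lambda^*$, which is Theorem~\ref{thm:jebara}.
\end{thm}

\begin{proof}
If $\lambda\leq0$, every factor in \eqref{eq:B} is at least $1$, since
$e^x\geq1+x$, and there is nothing to prove. If $\lambda>0$, Taylor's
formula for $u\mapsto e^{uy}$ gives, for all $y\leq s_i$,
\begin{equation}
\label{eq:taylor}
\begin{split}
e^{\lambda y}-1-\lambda y
&=y^2\int_0^\lambda(\lambda-u)e^{uy}\,du\\
&\leq y^2\int_0^\lambda(\lambda-u)e^{us_i}\,du
=\frac{y^2}{s_i^2}\left(e^{\lambda s_i}-1-\lambda s_i\right).
\end{split}
\end{equation}
Putting $y=X_i-\mu_i$ and taking expectations bounds
$\E[e^{\lambda(X_i-\mu_i)}]$ by the $i$th factor of the product in
\eqref{eq:B}. By Markov's inequality and independence,
\[
P(t)\leq e^{-\lambda nt}\prod_{i=1}^n\E\left[e^{\lambda(X_i-\mu_i)}\right]
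\leq B(\lambda).\qedhere
\]
\end{proof}

The argument needs no lower bound on the variables, no moment beyond
the second, and no differentiation under the expectation. All it uses
about $\lambda^*$ is that it is a real number.

The lower-tail version, on which the portfolio application in
\cite{Jeb18} is based, follows by reflection.

\begin{thm}
\label{thm:reversed}
Replace the ceilings by almost sure floors $X_i\geq L_i$, and define
$B$ with $s_i=\mu_i-L_i$. Then every $t\geq0$ and every real $\lambda$
satisfy
\[
\Pr\left(\frac1n\sum_{i=1}^n(X_i-\mu_i)\leq-t\right)\leq B(\lambda).
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} to $-X_1,\ldots,-X_n$.
\end{proof}

\section{Comparison for homogeneous random variables}
\label{sct:homogeneous}

The choice of parameter does not affect the validity of the bound, but
it does decide how small the bound is. We first recover the statement
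in \cite{Jeb18} that $B(\lambda^*)$ is strictly below Bennett's bound
in the homogeneous case. Here $r=s$ and $v=\sigma^2$. Fix $t\in(0,s)$
and take Bennett's parameter $\lambda_0=r^{-1}\ln(1+tr/v)>0$. Since
$1+x<e^x$ for $x>0$,
\begin{equation}
\label{eq:compare}
\begin{split}
B(\lambda_0)&<\exp\left(-\lambda_0nt
+\frac{nv}{r^2}\left(e^{\lambda_0r}-1-\lambda_0r\right)\right)\\
&=\exp\left(-\frac{nv}{r^2}\,h\left(\frac{tr}{v}\right)\right).
\end{split}
\end{equation}
All the $\lambda_i$ equal $\lambda^*$, which therefore minimizes $B$
by Theorem~\ref{thm:minimizer}. Hence $B(\lambda^*)\leq B(\lambda_0)$,
and the claim follows.

\section{Comparison for heterogeneous random variables}
\label{sct:heterogeneous}

Inequality \eqref{eq:compare} remains true without homogeneity.
Indeed, \eqref{eq:taylor} with the pair $(y,s_i)$ replaced by
$(s_i,r)$ gives
\[
\frac{e^{\lambda_0s_i}-1-\lambda_0s_i}{s_i^2}
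\leq\frac{e^{\lambda_0r}-1-\lambda_0r}{r^2},
\]
and the same calculation applies. Thus
$\min\{B(\lambda^*),B(\lambda_0)\}$ is a closed-form bound on $P(t)$
that is strictly below Bennett's for all $t\in(0,s)$.

The second entry of the minimum cannot be dropped. Jacquet and Zorgati
\cite{JZ22} remark that $B(\lambda^*)$ may exceed $1$, and it can in
fact be arbitrarily large. Take $n=2$, $M_1=M_2=1$ and $t=1/4$, with
$X_1$ uniform on $\{-\varepsilon,\varepsilon\}$ and $X_2$ uniform on
$\{-1,1\}$. As $\varepsilon\downarrow0$, we have $\omega_1\to1$ and,
by Theorem~\ref{thm:minimizer}, $\lambda_1\to\infty$. Since $\omega_2$
and $\lambda_2$ stay fixed, $\lambda^*\to\infty$ and
\[
B(\lambda^*)\geq e^{-\lambda^*/2}\left(e^{\lambda^*}-\lambda^*\right)\to\infty.
\]

\section{Conclusions}

Jebara's inequality was proved with its original hypotheses and its
original parameter, using Taylor's formula and Markov's inequality.
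Stating the bound on the whole real line removes the auxiliary sign
theorem and every use of the properties of $\W$. Lambert's function is
needed only when one asks how good the chosen parameter is.

\appendix

\section{The role of Lambert's $\W$}
\label{sct:lambert}

The next statement is used only in Sections~\ref{sct:homogeneous}
and~\ref{sct:heterogeneous}. The minimizer and its non-negativity are
from \cite{Jeb18}, and the passage between $\W$ and
equation~\eqref{eq:root} is standard \cite{Cor96}. Write
$\ln B=\sum_{i=1}^n b_i$ with
\[
b_i(\lambda)=\ln\left(1+\frac{\sigma_i^2}{s_i^2}
\left(e^{\lambda s_i}-1-\lambda s_i\right)\right)-\frac{\lambda s_it}{s}.
\]

\begin{thm}
\label{thm:minimizer}
For $t\in(0,s)$, the number $\lambda_i$ is positive and is the unique
minimizer of $b_i$ on the real line. It tends to infinity as
$\sigma_i\downarrow0$ with $s_i$, $s$ and $t$ fixed.
\end{thm}

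\begin{proof}
Put $a=(s-t)/t>0$, $c=s_i^2/\sigma_i^2$ and $w=\W(ae^{a+c})$, so that
$s_i\lambda_i=a+c-w$. The relation $we^w=ae^{a+c}$ says that
$w=ae^{s_i\lambda_i}$. Therefore
\begin{equation}
\label{eq:root}
F(s_i\lambda_i)=c,\qquad\text{where}\quad F(x)=x+a(e^x-1).
\end{equation}
The function $F$ is an increasing bijection of the real line with
$F(0)=0$. This gives the positivity and the limit. Finally, with
$x=s_i\lambda$,
\[
\frac{b_i'(\lambda)}{s_i}
=\frac{e^x-1}{c+e^x-1-x}-\frac1{1+a}
=\frac{F(x)-c}{(1+a)(c+e^x-1-x)}.
\]
The denominator is positive, so $b_i'(\lambda)$ has the sign of
$\lambda-\lambda_i$.
\end{proof}

\end{document}
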